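# A Two-Thirds Law for Basis Pursuit Under Matrix Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse recovery is usually computed with a nominal sensing matrix that differs from the true one. A planar example of Liu shows that this difference can make the $\ell_1$ solution jump, and that adding a quadratic term softens the jump. We determine the size of both effects in high dimension, for Gaussian matrices and a proportional number of noisy measurements. A random matrix error of relative size $\tau$ moves the basis pursuit solution by order $\tau^{2/3}$, and the worst error of that size moves it by order $\tau^{1/2}$. With a quadratic term of weight $\lambda$, these orders become $\min\{\tau^{2/3},\tau/\sqrt\lambda\}$ and $\min\{\tau^{1/2},\tau/\lambda\}$. For random errors we find the exact leading constant throughout the crossover. The error level may decrease polynomially with the dimension.

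## I. Introduction

A compressed sensing decoder rarely knows its sensing matrix exactly. Liu [1] models the true matrix as a nominal matrix plus an error, which is either random or deterministic and unknown. That paper replaces the $\ell_1$ ball of basis pursuit (BP) by a *mixed ball*, whose penalty contains an additional quadratic term. The motivation is a pair of planar pictures [1, Figs. 1 and 2]. When the constraint line is tilted, the $\ell_1$ solution jumps to another vertex, while the mixed-ball solution moves only a little. We ask what these pictures become in high dimension. How far does each solution move, and how large must the quadratic term be to make a difference?

Earlier work measures other quantities. The bounds in [2]–[4] control the distance to the true signal. With additive noise, they give no bound on the distance between two solutions that vanishes with the matrix error. Sensitivity results such as [5], [6] give constants that depend on the conditioning of the active submatrix. For BP on noisy data this submatrix is square, and such constants are not dimension-free. The error of a single solution is known precisely [7]–[9]. Fixed-point equations for the correlation of two regularized estimators appear in [10], [11], for different responses or different subsamples. To our knowledge, no sharp dimension-free rate was known for the displacement of BP or of the mixed-ball solution.

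In this paper, we prove matching upper and lower bounds of the following orders.

| Decoder | Random error | Worst error |
|---|---|---|
| BP | $\tau^{2/3}$ | $\tau^{1/2}$ |
| Mixed ball | $\min\{\tau^{2/3},\tau/\sqrt\lambda\}$ | $\min\{\tau^{1/2},\tau/\lambda\}$ |

For random errors, the displacement is asymptotic to the root of an explicit cubic equation. The proof applies Gordon's comparison after conditioning on one solution, an idea of Celentano and Montanari [10]. We justify the conditioning by the Kac–Rice formula, which was used for convex estimators in [12]. Here it costs only a polynomial factor in probability, which lets us resolve vanishing displacements. Both exponents come from cubic growth of the objective around its minimizer. A similar cubic law was predicted for random matching in [13].

Section II gives the signal model. Section III introduces the optimization model and describes its solution. Section IV determines the displacement under both kinds of uncertainty. Section V evaluates the constants, and Section VI concludes.

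## II. Signal Model With Matrix Uncertainty

For $h,k\in\mathbb R^N$ write
$$\langle h,k\rangle=h^Tk/N,\qquad \|h\|=\|h\|_2/\sqrt N .$$
Distances in $\mathbb R^N$ refer to $\|\cdot\|$. For a matrix, $\|\cdot\|_2$ is the spectral norm. The orthogonal projection onto $a^\perp$ is $\Pi_a$.

The measurements are
$$y=A\theta+\sigma\sqrt N\,n,\qquad A=\bar A+\tau E. \tag{1}$$
The true matrix $A\in\mathbb R^{M\times N}$ and the vector $n$ have independent standard Gaussian entries. Multiplying $A$, $\bar A$ and $y$ by a common factor does not change the solutions below, so this normalization loses nothing.

We let $N\to\infty$, with $\delta=M/N$ tending to a limit in $(0,1)$. The noise level $\sigma>0$ is fixed. The signal $\theta$ is deterministic with $\|\theta\|$ bounded, and it need not be sparse. We consider two kinds of uncertainty.

* *Random uncertainty.* The matrices $\bar A$ and $E$ have independent $\mathcal N(0,1/(1+\tau^2))$ entries and are independent of $n$.
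* *Deterministic uncertainty.* The matrix $\bar A$ is arbitrary subject to $\|\bar A-A\|_2\le\tau\sqrt N$. It may depend on $A$ and $y$.

Positive constants $c,C$ may change between lines. They depend only on $\lim\delta$, $\sigma$ and the bound on $\|\theta\|$. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\gg b$ for $b/a\to0$. Put
$$\varepsilon_N=(\log N)/\sqrt N .$$
"With high probability" means with probability tending to one. "With overwhelming probability" (w.o.p.) means outside an event of probability at most $e^{-c\log^2N}$, for large $N$.

## III. Optimization Model and Its Solution

### A. Basis pursuit and the mixed ball

For $\lambda=\lambda_N\in[0,1]$, consider
$$\min_x\ F(x)=\|x\|_1+\frac\lambda2\|x\|_2^2,\qquad\text{s.t. } Ax=y. \tag{2}$$
This is BP when $\lambda=0$. Otherwise it is the mixed-ball program of [1] for isotropic matrix errors. Let $x$ be the solution, and let $\bar x$ be any solution with $\bar A$ in place of $A$. The *displacement* is
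$$D=\|\bar x-x\| .$$

The optimality conditions are $Ax=y$ and $A^Tu=v\in\partial F(x)$. Let $S$ be the support of $x$. Almost surely any $M$ columns of $[A,y]$ are independent, so $|S|\ge M$ and $A_S$ has full row rank. If $\lambda=0$, general position of the signed columns allows at most $M$ entries of $v$ to have modulus one, so $|S|=M$. Hence $(x,v,u)$ is almost surely unique. Define
$$s^2=\frac{\|x-\theta\|^2+\sigma^2}{\delta},\quad t=\frac{s}{\|u\|_2},\quad p=\frac1{1+t\lambda},\quad m=\|x\|^2,\quad w=x+tv. \tag{3}$$
Then $x_j=\eta(w_j)$, where $\eta(r)=p\,\mathrm{sgn}(r)(|r|-t)_+$. With $\phi$ the standard normal density, put
$$f(r)=\frac1{Ns}\sum_j\phi\Big(\frac{r-\theta_j}s\Big),\qquad \rho=f(t)+f(-t). \tag{4}$$

With high probability the singular values of $A$ are of order $\sqrt N$, and $\|y\|_2\asymp N$. Also $\|h\|\le C\|h\|_1/N$ on $\ker A$, by the Kashin–Garnaev–Gluskin theorem [14]. Splitting a vector into its kernel and row-space components gives
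$$\|h\|\le C(\|h\|_1+\|Ah\|_2)/N\qquad\text{for all }h .$$
This inequality and the singular value bounds persist for every $\bar A$ with $\|\bar A-A\|_2\le c\sqrt N$.

The feasible point of least Euclidean norm has $F\le CN$. Therefore every optimal triple for any such $\bar A$ satisfies
$$\|\bar x\|,\ \|\bar v\|,\ \|\bar u\|_2\le C. \tag{5}$$
Moreover $\|x\|_2\ge\|y\|_2/\|A\|_2$ and $\|v\|_2^2\ge|S|\ge M$. Thus, with high probability,
$$s,\ t,\ m,\ \|v\|,\ \|u\|_2\in[c,C]. \tag{6}$$

### B. Distribution of the solution

A *candidate* is a triple $z=(x,v,u)$ with $v\in\partial F(x)$, $u\ne0$ and $|S|\ge M$. Definitions (3) and (4) apply to every candidate. We call $z$ *regular* if it satisfies (6) and
$$\sup_I\Big|\frac{\#\{j:w_j\in I\}}N-\int_If\Big|\le\varepsilon_N,\qquad \Big|\frac{p|S|}N-\delta\Big|\le\varepsilon_N,\qquad \frac1N\sum_j(w_j-\theta_j)^4\le C, \tag{7}$$
where $I$ ranges over intervals.

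Put $\tilde A=[A,-n]$ and $\xi=(x-\theta,\sigma\sqrt N)$. For $k\in\mathbb R^N$, let $\tilde k\in\mathbb R^{N+1}$ be its unique extension orthogonal to $\xi$, and put $\zeta=\tilde v$. The optimality conditions become $\tilde A\xi=0$ and $\tilde A^Tu=\zeta$. For fixed $z$, a Gaussian matrix conditioned on these linear equations has the law $\mathbb Q_z$ of
$$\tilde A=\frac{u\zeta^T}{\|u\|_2^2}+\Pi_uG\Pi_\xi, \tag{8}$$
where $G$ is standard Gaussian.

**Lemma 1 (conditioning).** *The optimal triple $\hat z$ is regular with high probability. Let $\mathcal E_z$ be a measurable family of events, determined by $\tilde A$ and by independent additional randomness. Then*
$$\Pr(\hat z\text{ is regular and }\mathcal E_{\hat z}\text{ occurs})\le CN^3\sup_{z\text{ regular}}\mathbb Q_z(\mathcal E_z)^{1/2}.$$

*Proof.* For each support and sign pattern, use the coordinates $(x_S,v_{S^c},u)$ and the map $\Xi(z)=(\tilde A\xi,\ A^Tu-v)$. It is smooth in $z$, and it is affine and onto as a function of $\tilde A$. Its Jacobian in $z$ has modulus
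$$\mathcal J=\lambda^{|S|-M}\det(A_SA_S^T),\qquad 0^0=1,$$
which is almost surely nonzero at $\hat z$. The Kac–Rice formula [15] says that the expected sum of a weight $\psi\ge0$ over the nondegenerate zeros is
$$\int\pi(z)\,\mathbb E_{\mathbb Q_z}[\mathcal J\psi]\,dz,$$
where $\pi(z)$ is the density of $\Xi(z)$ at zero. We bound the factors on the set (6).

The vector $\tilde A\xi$ has covariance $\|\xi\|_2^2I$. Given $\tilde A\xi=0$, the vector $\tilde A^Tu$ is centered with covariance $\|u\|_2^2\Pi_\xi$. Hence
$$\pi(z)=(2\pi)^{-\frac{M+N}2}\|\xi\|_2^{-M}\|u\|_2^{-N}\,\frac{\|\xi\|_2}{\sigma\sqrt N}\,\exp\Big(-\frac{\|\zeta\|_2^2}{2\|u\|_2^2}\Big).$$
We have $\|\xi\|_2^2=Ms^2$ and
$$\|w-\theta\|_2^2\le\|\xi+t\zeta\|_2^2=Ms^2+t^2\|\zeta\|_2^2 .$$
Writing $\varphi_s$ for the $\mathcal N(0,s^2I_N)$ density, we obtain
$$\pi(z)\le C\Big(\frac e{2\pi M}\Big)^{M/2}s^{-M}t^N\varphi_s(w-\theta).$$

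Rotate the rows so that $u$ lies along the first axis. Under $\mathbb Q_z$, the first row of $A_S$ is $v_S^T/\|u\|_2$. The other rows are independent centered Gaussians with covariance at most $I$. Given $i$ linearly independent previous rows, the squared distance of the next row from their span has second moment at most $(|S|-i)(|S|-i+2)$. Gram–Schmidt therefore gives
$$\big(\mathbb E_{\mathbb Q_z}\mathcal J^2\big)^{1/2}\le CN\lambda^{|S|-M}\frac{|S|!}{(|S|-M)!}.$$

Now replace $\|u\|_2$ by $t$, and then, for fixed $t$, replace $(x_S,v_{S^c})$ by $w$. This gives
$$dz=\omega_M(s/t)^M\,p^{|S|}t^{|S|-N}\,dw\,\frac{dt}t\,d\hat u .$$
Here $\omega_M$ is the area of the unit sphere in $\mathbb R^M$, and $d\hat u$ is its uniform probability measure. Different sign patterns occupy disjoint regions of $w$.

Stirling's formula gives $(e/2\pi M)^{M/2}\omega_MM!\le CM$. Using Cauchy–Schwarz and $pt\lambda=1-p$, we find, for any measurable set $\mathcal Z$ of candidates satisfying (6),
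$$\Pr(\hat z\in\mathcal Z,\ \mathcal E_{\hat z})\le CN^2\int_{\mathcal Z}\varphi_s(w-\theta)\binom{|S|}Mp^M(1-p)^{|S|-M}\,\mathbb Q_z(\mathcal E_z)^{1/2}\,dw\,\frac{dt}t\,d\hat u. \tag{9}$$

The value of $s$ depends on $(w,t)$. Round it up to $s_+$ in the grid $\{e^{i/N}:i\in\mathbb Z\}$. Then $\varphi_s\le e\varphi_{s_+}$, and only $O(N)$ grid points occur. The binomial factor is a probability, so the asserted inequality follows.

It remains to prove regularity, for which we take $\mathcal E_z$ to be certain. If the second condition in (7) fails, the binomial factor is at most $2e^{-2\log^2N}$ by Hoeffding's inequality. Under each law $\mathcal N(\theta,s_+^2I)$, the first condition holds w.o.p. by Hoeffding's inequality at $N$ quantiles. Replacing $s$ by $s_+$ changes $f$ by only $O(1/N)$ in total variation. The third condition holds w.o.p. by Gaussian concentration of the $\ell_4$ norm. Thus (9) tends to zero on the irregular candidates. ∎

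By Lemma 1, it suffices to fix a regular $z$ and prove statements w.o.p. under $\mathbb Q_z$. All estimates below are uniform in $z$.

### C. Response to a small Gaussian input

Fix a regular $z$. The functions $f$ and $f'$ are bounded. At least half of the $\theta_j$ are bounded by a constant, so $f$ is bounded below on each fixed bounded interval. Consequently $\rho\asymp1$, and the set $T=\{j:|x_j|\ge1\}$ has at least $cN$ elements.

Define
$$B_j(r)=t\big\{|x_j+r|-|x_j|-(v_j-\lambda x_j)r\big\}+\frac{t\lambda}2r^2,\qquad B(h)=\frac1N\sum_jB_j(h_j).$$
Then $B\ge0$, and $t[F(x+h)-F(x)]/N=B(h)+t\langle v,h\rangle$. For $j\in T$, the term in braces vanishes on $[-1,1]$ and is 2-Lipschitz. The maximum
$$\Lambda(q)=\max_h\Big\{\langle q,h\rangle-\tfrac12\|h\|^2-B(h)\Big\}$$
is attained at $H(q)=\eta(w+q)-\eta(w)$, and $q-H(q)$ is a subgradient of $B$ there.

We call a scale $d=d_N>0$ *admissible* if $d\to0$ and $\mu:=\lambda+d\gg\varepsilon_N$. Put $a_j=\big||w_j|-t\big|$ and
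$$\Delta(d)=\delta(1-p)d^2+\frac{p^2\rho}3\sqrt{\frac2\pi}\,d^3\ \asymp\ \mu d^2 .$$

**Lemma 2 (local response).** *Let $d$ be admissible and $q\sim\mathcal N(0,d^2I_N)$. The following hold w.o.p.*

*(a) Up to errors $o(\mu d^2)$,*
$$\langle q,H(q)\rangle=\delta d^2,\quad \|H(q)\|^2=\delta d^2-\Delta(d),\quad \Lambda(q)=\tfrac12\delta d^2,\quad B(H(q))=\tfrac12\Delta(d).$$

*(b) Let $b$ be $v$, $x-\theta$, or a fixed vector with bounded entries. Let $K$ act coordinatewise, where each $K_j$ is 1-Lipschitz, vanishes at zero, and is linear on $[-pa_j,pa_j]$. Then $\langle b,K(q)\rangle=o(\sqrt\mu\,d)$. In particular, this applies to $K=H$.*

*Proof.* By (7), the average of a continuous function of $w_j$ differs from its integral against $f$ by at most $\varepsilon_N$ times its total variation. For fixed $r$, the function $\eta(\cdot+r)-\eta$ has variation $O(|r|)$, and its square has variation $O(r^2)$.

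The integral $\int[\eta(\cdot+r)-\eta]f$ has bounded third derivative in $r$. Its derivative at zero is $p\int_{|w|>t}f=\delta+O(\varepsilon_N)$. Taylor expansion and symmetry give
$$\mathbb E\langle q,H(q)\rangle=\delta d^2+O\big(d^2(d^2+\varepsilon_N)\big).$$
The mean of $\Lambda(q)=\int_0^1\langle q,H(rq)\rangle\,dr$ follows by integration.

For $|r|<t$, the function
$$w\mapsto[\eta(w+r)-\eta(w)]^2-p^2r^2\mathbf 1_{\{|w|>t\}}$$
is supported within $|r|$ of $\pm t$. Its integral near $t$ is $p^2|r|^3/3$ for $r>0$ and $-2p^2|r|^3/3$ for $r<0$. Near $-t$ the two values are exchanged. After averaging over the sign of $r$, its integral against $f$ is therefore
$$-p^2\rho|r|^3/6+O(r^4).$$
This estimate is trivial for $|r|\ge t$. Since $\mathbb E|q_j|^3=2\sqrt{2/\pi}\,d^3$, we obtain the mean of $\|H(q)\|^2$ with the same error as before. The mean of $B(H)$ follows from $B(H)=\langle q,H\rangle-\frac12\|H\|^2-\Lambda$.

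Each quantity in (a) is an average of independent terms bounded by $q_j^2$. By Bernstein's inequality, its fluctuation is $O(d^2\varepsilon_N)$ w.o.p. Since $d^2+\varepsilon_N=o(\mu)$, this proves (a).

For (b), symmetry gives $|\mathbb EK_j(q_j)|\le Cd\,e^{-ca_j^2/d^2}$. By (7),
$$\frac1N\sum_je^{-ca_j^2/d^2}\le C(d+\varepsilon_N). \tag{10}$$
Also $|b_j|\le C(1+a_j+|w_j-\theta_j|)$. Hölder's inequality and the fourth moment bound in (7) give
$$|\mathbb E\langle b,K(q)\rangle|\le Cd(d+\varepsilon_N)^{3/4}=o(\sqrt\mu\,d).$$
Gaussian concentration bounds the fluctuation by $O(d\varepsilon_N)$. ∎

We also use Gordon's comparison [16] and its convex converse [17] in the following form. Let $G$ be a standard Gaussian matrix, let $g',\tilde g$ be independent standard Gaussian vectors of the matching dimensions, and let $\mathcal L$ be compact. Put
$$X=\min_{\ell\in\mathcal L}\|G\ell\|_2,\qquad Y=\min_{\ell\in\mathcal L}\big(\|g'\|_2\|\ell\|_2-\tilde g^T\ell\big)_+ .$$
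Then, for $r\ge0$,
$$\Pr(X\le r)\le2\Pr(Y\le r),\qquad\text{and}\qquad \Pr(X>r)\le2\Pr(Y>r)\ \text{ if $\mathcal L$ is convex}. \tag{11}$$

Finally, if $\|b\|\le1-c$, then $\|h\|_b^2=\|h\|^2-\langle b,h\rangle^2$ defines a norm equivalent to $\|\cdot\|$. The vector $b_0=(x-\theta)/(s\sqrt\delta)$ satisfies this condition because $\sigma>0$. Moreover,
$$\|\Pi_\xi(h,0)\|_2^2=N\|h\|_{b_0}^2 .$$

## IV. Displacement of the Solution

### A. Random uncertainty

**Theorem 1 (two-thirds law).** *Assume random uncertainty, with $0<\tau\to0$ and $\lambda+\tau^{2/3}\gg\varepsilon_N$. Then*
$$\frac{t\lambda D^2+\kappa D^3}{(m+\delta s^2)\,\tau^2}\longrightarrow1\quad\text{in probability},\qquad \kappa=\frac\rho3\sqrt{\frac{2p}{\pi\delta^3}}. \tag{12}$$
*In particular, $D\asymp\min\{\tau^{2/3},\tau/\sqrt\lambda\}$ with high probability. Moreover, $\big(\|\bar x-\theta\|^2-\|x-\theta\|^2\big)/\tau\to0$ in probability.*

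*Proof.* Fix a regular $z$ and define $d$ by
$$\Delta(d)=(m+\delta s^2)\tau^2. \tag{13}$$
Then $d\asymp\min\{\tau^{2/3},\tau/\sqrt\lambda\}$, so $d$ is admissible. Also
$$\tau^2\asymp\mu d^2,\qquad \tau\le Cd,\qquad \tau=o(\mu),\qquad d^2=o(\tau).$$
Equation (12) will follow once we show that $D=(1+o(1))\sqrt{p\delta}\,d$.

*Step 1: the perturbed program.* The matrix $E'=\tau\bar A-E$ is standard Gaussian and independent of $(A,n)$, and $(1+\tau^2)\bar A=A+\tau E'$. Hence $\bar A(x+h)=y$ is equivalent to
$$A(h-\tau^2x)+\tau E'(x+h)=0 .$$
Work under $\mathbb Q_z$, rotate $u$ to the first axis, and let $e$ be the first row of $E'$. By (8), the first equation is
$$t\langle v,h-\tau^2x\rangle+\tau s\langle e,x+h\rangle=0. \tag{14}$$
The other $M-1$ equations are $G\ell(h)=0$, where $G$ is standard Gaussian and independent of $e$, and
$$\ell(h)=\big(\Pi_\xi(h-\tau^2x,0),\ \tau(x+h)\big).$$
On the hyperplane (14), minimizing $F(x+h)$ is the same as minimizing
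$$J(h)=B(h)-\tau s\langle e,h\rangle .$$

*Step 2: the auxiliary constraint.* Let $g$ consist of the first $N$ entries of $\tilde g$. W.o.p., uniformly for $\|h\|\le2d$,
$$\frac{\|g'\|_2\|\ell(h)\|_2-\tilde g^T\ell(h)}N=\sqrt\delta\,R(h)-\langle g,h\rangle+o(\mu d),\qquad R(h)^2=\|h\|_{b_0}^2+\tau^2m. \tag{15}$$
Indeed, deleting the terms $\tau^2x$ and $\tau h$ changes $\ell(h)$ by $O(\tau d\sqrt N)=o(\mu d\sqrt N)$. Furthermore, $\|g'\|_2=\sqrt M+O(\log N)$ and $\|\tilde g\|_2\le C\sqrt N$. The components of $\tilde g$ along $(\xi,0)$ and $(0,x)$ are $O(\log N)$. We call $h$ *auxiliary feasible* if the left side of (15) is nonpositive.

For fixed $\gamma\in[0,1/2]$, put
$$d_\gamma=(1+\gamma)d,\qquad \beta_\gamma^2=d_\gamma^2-\tau^2s^2,\qquad h_\gamma=H(\beta_\gamma g+\tau se).$$
By (13), $\delta\beta_0^2=\delta d^2-\Delta(d)+\tau^2m\asymp d^2$, so $\beta_\gamma$ is well defined.

The argument of $H$ has law $\mathcal N(0,d_\gamma^2I)$. Write each of $g$ and $e$ as a multiple of this argument plus an independent Gaussian vector. The independent part has inner product $O(d\varepsilon_N)$ with $h_\gamma$. Lemma 2(a) then gives, w.o.p.,
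$$\begin{aligned}
\langle g,h_\gamma\rangle&=\delta\beta_\gamma+o(\mu d),\\
\|h_\gamma\|^2+\tau^2m&=\delta\beta_\gamma^2-[\Delta(d_\gamma)-\Delta(d)]+o(\tau^2),\\
J(h_\gamma)&=\tfrac12\Delta(d_\gamma)-\delta\tau^2s^2+o(\tau^2).
\end{aligned} \tag{16}$$
Put $J_*=\frac12\Delta(d)-\delta\tau^2s^2$. Note that $\Delta(d_\gamma)-\Delta(d)\asymp\gamma\tau^2$.

*Step 3: an auxiliary feasible point.* Fix a small $\gamma>0$, and let $b=\mathrm{sgn}(x)\mathbf 1_T$. By Lemma 2(b), $h_\gamma$ violates (14) by $o(\tau)$. Since $\langle v,b\rangle\ge c$, some $h^\circ=h_\gamma+\nu b$ with $\nu=o(\tau)$ satisfies (14) exactly.

We have $\langle b,h_\gamma\rangle=o(\tau)$ and $\langle g,b\rangle=O(\varepsilon_N)$. The correction therefore changes $\|h_\gamma\|^2$ by $o(\tau^2)$ and $\langle g,h_\gamma\rangle$ by $o(\mu d)$. The nonquadratic part of $B$ changes only at coordinates with $|h_{\gamma,j}|\ge1/2$, so its change is $O(|\nu|d^2)=o(\tau^2)$. The linear part of $J$ also changes by $o(\tau^2)$.

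Thus (16) holds for $h^\circ$ as well, and (15) is at most $-c\gamma\mu d$ there. So $h^\circ$ is an auxiliary feasible point of the compact convex set
$$\mathcal K=\{h:\ \text{(14) holds},\ \|h\|\le2d,\ J(h)\le J_*+C_1\gamma\tau^2\},$$
for a suitable constant $C_1$.

*Step 4: localization.* Let $h\in\mathcal K$ be auxiliary feasible. By (16) and Lemma 2(b),
$$\langle b_0,h_0\rangle=o(\tau),\qquad R(h_0)=\sqrt\delta\,\beta_0+o(\mu d).$$
The vector $\beta_0g-h_0$ is a subgradient of $J$ at $h_0$. Using (15) and (16), we get
$$J(h)-J_*\ge R(h_0)R(h)-\langle h_0,h\rangle-\tau^2m-o(\tau^2).$$
Put $\alpha=R(h)/R(h_0)\in(0,C]$. The right side equals
$$\frac{\|h-\alpha h_0\|_{b_0}^2+(1-\alpha)^2\tau^2m}{2\alpha}-\langle b_0,h_0\rangle\langle b_0,h\rangle-o(\tau^2).$$
Since $|\langle b_0,h\rangle|\le\|h-\alpha h_0\|+o(\tau)$, the product can be absorbed. We conclude that
$$\|h-\alpha h_0\|+|1-\alpha|\tau\le C\sqrt\gamma\,\tau .$$
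As $\|h_0\|=(1+o(1))\sqrt{p\delta}\,d$, there is a constant $C_2$, independent of $\gamma$, such that
$$\big|\|h\|-\sqrt{p\delta}\,d\big|<C_2\sqrt\gamma\,d,\qquad |\langle x-\theta,h\rangle|<C_2\sqrt\gamma\,\tau. \tag{17}$$

*Step 5: comparison.* Let $\mathcal K'$ be the compact subset of $\mathcal K$ on which (17) fails. The only randomness in either set is $e$. Apply (11), conditionally on $e$ and with $r=0$, to $\ell(\mathcal K)$ and $\ell(\mathcal K')$. By Steps 3 and 4, w.o.p. the feasible set of the perturbed program meets $\mathcal K$ and misses $\mathcal K'$.

Take $C_2\sqrt\gamma<1$. If a minimizer had norm above $2d$, the segment joining it to a feasible point of $\mathcal K$ would cross $\|h\|=2d$ inside $\mathcal K'$. Hence every minimizer lies in $\mathcal K$ and satisfies (17).

Now apply Lemma 1 and let $\gamma\downarrow0$. This proves (12). The last assertion follows from (17), from $d^2=o(\tau)$, and from
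$$\|\bar x-\theta\|^2-\|x-\theta\|^2=2\langle x-\theta,h\rangle+\|h\|^2. \qquad∎$$

For BP, Theorem 1 covers $(\log N)^{3/2}N^{-3/4}\ll\tau\ll1$. The solution moves by much more than $\tau$, although its reconstruction error changes by much less than $\tau$.

Lemma 2 explains the exponent. For BP we have $p=1$, so the quadratic term of $\Delta$ vanishes. The remaining term comes from the order $Nd$ coordinates that enter or leave the support, each contributing order $d^2$. The balance is therefore $d^3\asymp\tau^2$.

By (12), the mixed ball reduces the order of the displacement exactly when $\lambda\gg\tau^{2/3}$. The program pictured in [1, Fig. 2] uses the error covariance itself as the quadratic form. With normalized columns this corresponds to $\lambda=O(\tau^2)$, which has no effect on (12) to leading order. The adjustable weight in the general formulation of [1] is therefore essential.

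### B. Deterministic uncertainty

Let $B_j^*$ be the convex conjugate of $B_j$, and put $B^*(k)=N^{-1}\sum_jB_j^*(k_j)$. This function is nonnegative and vanishes at zero.

**Lemma 3 (cubic growth).** *Let $z$ be regular and $d$ admissible. Let $(\mathcal B,V)$ be either $(B,\ker A)$ or $(B^*,\operatorname{range}A^T)$. Under $\mathbb Q_z$, w.o.p.,*
$$\mathcal B(h)+d\operatorname{dist}(h,V)\ge c\mu d\,\|h\|\qquad\text{whenever }\|h\|\ge Cd .$$

*Proof.* Put $\delta'=\delta$ in the first case and $\delta'=1-\delta$ in the second. We first find a standard Gaussian matrix $G$ with $\delta'N+O(1)$ rows, and a linear map $L$ of bounded norm, such that $GL$ vanishes on $V$ and
$$\|Lh\|_2^2/N\ge\|h\|_b^2-C\mathcal B(h),\qquad \|b\|\le1-c. \tag{18}$$
In the first case, (8) gives this with $Lh=\Pi_\xi(h,0)$ and $b=b_0$.

In the second case, $\ker\tilde A\cap\xi^\perp$ is a uniformly random subspace of $\{\xi,\zeta\}^\perp$ of dimension $N-M$. Generate it as the row space of $G\Pi_\xi\Pi_\zeta$, and take $Lh=\Pi_\zeta\tilde h$. Dropping the last coordinate gives
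$$\|Lh\|_2^2/N\ge\|h\|^2-\langle v,h\rangle^2/\|v\|^2 .$$
For $j\in T$ we have $B_j(r)\le Cr^2$, so $\|h_T\|^2\le CB^*(h)$. Also $\|v_{T^c}\|\le(1-c)\|v\|$. Splitting $v=v_T+v_{T^c}$ proves (18) with $b=(1+c')v_{T^c}/\|v\|$, for a small constant $c'$. This vector has bounded entries.

Let $g$ again consist of the first $N$ entries of $\tilde g$. Put $q=dg$, and let $K(q)$ maximize
$$\langle q,h\rangle-\tfrac12\|h\|^2-2\mathcal B(h). \tag{19}$$
The proximal map $K$ satisfies the hypotheses of Lemma 2(b). Indeed, on $|q_j|\le pa_j$ its slopes on and off $S$ are $1/(1+2t\lambda)$ and $0$ in the first case. In the second case they are $t\lambda/(2+t\lambda)$ and $1$.

We claim that $\mathcal B(K(q))\ge c\mu d^2$ w.o.p. Three kinds of coordinates contribute.

* If $j\in T$ and $d\le|q_j|\le2d$, the slopes above give $\mathcal B_j(K_j)\ge c\lambda d^2$ in both cases.
* In the first case, suppose $t-w_j\in[d,2d]$ and $q_j\in[6d,7d]$. Then $K_j=(q_j-2a_j)/(1+2t\lambda)$, and $B_j(K_j)\ge a_jK_j\ge cd^2$.
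* In the second case, suppose $w_j-t\in[d,2d]$ and $-q_j\in[6d,7d]$. Then $K_j=q_j+2x_j$, and $B_j^*(K_j)=-K_jx_j-t\lambda x_j^2/2\ge cd^2$.

By (7), each of these two windows for $w_j$ contains at least $N(cd-\varepsilon_N)$ indices. Hence $\mathbb E\mathcal B(K(q))\ge c\mu d^2$. Since $0\le\mathcal B_j(K_j)\le q_j^2$, Bernstein's inequality proves the claim.

With $\mathcal B$ in place of $2\mathcal B$, the maximum of (19) is $\Lambda(q)$ in the first case. By Moreau's identity it is $\frac12\|q\|^2-\Lambda(q)$ in the second. Both values equal $\frac12\delta'd^2+o(\mu d^2)$. The maximum of (19) itself is smaller by at least $\mathcal B(K(q))$. Strong concavity now gives, for every $h$,
$$d\langle g,h\rangle\le\tfrac12\delta'd^2-c\mu d^2+\tfrac12\|h\|^2+2\mathcal B(h)-\tfrac12\|h-K(q)\|^2 .$$
By $\|b\|\le1-c$ and Lemma 2(b),
$$\langle b,h\rangle^2\le\|h-K(q)\|^2+o(\mu d^2).$$

Consider the compact set
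$$\mathcal T=\{h:\|h\|_b^2=\delta'd^2,\ \mathcal B(h)\le\gamma\mu d^2\},$$
where $\gamma$ is a small constant. The last two inequalities and (18) give
$$\sqrt{\delta'/N}\,\|Lh\|_2-\langle g,h\rangle\ge c\mu d\qquad\text{on }\mathcal T .$$
The vector $Lh-(h,0)$ lies in a fixed subspace of dimension at most two. So the left side differs from $(\|g'\|_2\|Lh\|_2-\tilde g^TLh)/N$ by $O(d\varepsilon_N)$.

By (11), w.o.p. $\|GLh\|_2\ge c\mu dN$ on $\mathcal T$. Since $\|G\|_2\le C\sqrt N$ w.o.p., it follows that $\operatorname{dist}(h,V)\ge c\mu d$ on $\mathcal T$.

Thus $\mathcal B+d\operatorname{dist}(\cdot,V)$ is at least $c\mu d^2$ on the whole ellipsoid $\|h\|_b^2=\delta'd^2$. This function is convex and vanishes at zero, which proves the lemma. ∎

Let $D_{\max}$ be the supremum of $D$ over all $\bar A$ with $\|\bar A-A\|_2\le\tau\sqrt N$ and all corresponding solutions.

**Theorem 2 (square-root law).** *If $0<\tau\to0$ and $\lambda+\sqrt\tau\gg\varepsilon_N$, then with high probability*
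$$D_{\max}\asymp\min\{\sqrt\tau,\ \tau/\lambda\}.$$

*Proof.* Put $d_*=\min\{\sqrt\tau,\tau/\lambda\}$. Every fixed positive multiple of $d_*$ is admissible.

*Upper bound.* Take $d=C_3d_*$ with $C_3\ge1$, so that $\mu d\ge C_3\tau$. By Lemma 1, both conclusions of Lemma 3 hold with high probability at the optimal triple.

For a perturbed optimal triple, put $h=\bar x-x$ and $k=t(\bar v-v)$. We have $Ah=(A-\bar A)\bar x$ and $\bar v-A^T\bar u=(\bar A-A)^T\bar u$. By (5),
$$\operatorname{dist}(h,\ker A)+\operatorname{dist}(k,\operatorname{range}A^T)\le C\tau .$$
The two subspaces are orthogonal complements, and $k_j\in\partial B_j(h_j)$. Hence
$$B(h)+B^*(k)=\langle h,k\rangle\le C\tau W,\qquad W=\max\{\|h\|,\|k\|\}.$$
If $W\ge Cd$, Lemma 3 applied to the longer vector gives $c\mu dW\le C\tau W$. This is false for large $C_3$. Therefore $D\le W\le Cd$.

*Lower bound.* Take $d=c_3d_*$ with $c_3\le1$, so that $\mu d\le2c_3\tau$. Work under $\mathbb Q_z$. We first construct $h$ such that
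$$|h_j|\le|x_j|\ \text{ for all }j,\qquad \langle v,h\rangle=0,\qquad \|h\|=cd,\qquad \|Ah\|_2\le C\mu dN. \tag{20}$$

Put $r=\lceil N(d+\varepsilon_N)\rceil$ and $S'=\{j:|x_j|\ge d\}$. By (7), $|S'|\ge M-Cr$. Choose a subspace $U\subset\mathbb R^{S'}$ orthogonal to $v$ and $x-\theta$, of dimension $M-C'r$ for an integer constant $C'$. By (8), $A$ acts on $U$ as a standard Gaussian matrix with $M-1$ rows.

Szarek [18] proved that the $i$th smallest singular value of a square standard Gaussian matrix of order $n'\ge2i$ exceeds $Ci/\sqrt{n'}$ with probability at most $Ce^{-ci^2}$. Complete our matrix to a square one and use interlacing. W.o.p., the span $U_0$ of its $r$ lowest right singular vectors satisfies
$$\|Ah\|_2\le Cr\|h\|\qquad(h\in U_0).$$
The subspace $U_0$ is uniformly distributed in $U$. So w.o.p. all diagonal entries of its orthogonal projector are at most $Cr/N$.

We now use the Gaussian volume argument of Gluskin [19]. Let $h=d\sqrt{N/r}\,g_0$, where $g_0$ is standard Gaussian on $U_0$. Each $h_j$ has variance at most $Cd^2$. Šidák's inequality [20] says that a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. Together with (10), it gives
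$$\Pr(|h_j|\le|x_j|\text{ for all }j)\ge\exp\Big(-C\sum_{j\in S'}e^{-cx_j^2/d^2}\Big)\ge e^{-Cr}.$$
On the other hand, $\Pr(\|h\|\le c'd)\le(c'\sqrt e)^r$, which is smaller for a small constant $c'$. So the box contains a point of $U_0$ of norm above $c'd$. Shrinking this point gives (20).

Put $x'=x+h$ and $v'=v+\lambda h$. No sign is reversed, so $v'\in\partial F(x')$. Since $\langle v,x\rangle\ge|T|/N\ge c$,
$$\alpha:=\langle v',x'\rangle/\langle v,x\rangle=1+O(\lambda d).$$
Define
$$\bar A=A-\frac{(Ah)x'^T}{\|x'\|_2^2}+\frac{u(v'/\alpha-v)^T}{\|u\|_2^2}.$$
We have $u^TAh=0$ and $(v'/\alpha-v)^Tx'=0$. Therefore $\bar Ax'=y$ and $\bar A^T(\alpha u)=v'$, so $x'$ solves the program for $\bar A$. By (20),
$$\|\bar A-A\|_2\le C\mu d\sqrt N\le\tau\sqrt N$$
when $c_3$ is small. Hence $D_{\max}\ge cd$ w.o.p. under $\mathbb Q_z$, and Lemma 1 completes the proof. ∎

For BP, Theorem 2 covers $(\log N)^2/N\ll\tau\ll1$. Reducing the order of the worst displacement requires $\lambda\gg\sqrt\tau$, which is a larger weight than random errors require.

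## V. Numerical Example

The constants in (12) have closed forms for very sparse signals. Suppose that $\theta$ has $o(N)$ nonzero entries, $\|\theta\|=1$, and $\lambda\to0$.

By (7), the support of $\theta$ contributes $o(1)$ to $\|x-\theta\|^2$. The remaining $w_j$ have asymptotic empirical law $\mathcal N(0,s^2)$, with bounded fourth moments. Let $Z$ be standard normal and define $a$ by $\Pr(|Z|>a)=\delta$. Up to $o(1)$, equations (3) and (7) give
$$t=as,\qquad \delta s^2=\sigma^2+s^2\,\mathbb E(|Z|-a)_+^2,\qquad m=1+\delta s^2-\sigma^2 .$$
Consequently, again up to $o(1)$,
$$s^2=\frac{\sigma^2}{a\,(2\phi(a)-a\delta)},\qquad \rho=\frac{2\phi(a)}s .$$

For $\delta=1/2$ and $\sigma=0.1$, we get $a\approx0.674$, $s\approx0.223$ and $\rho\approx2.85$. The law (12) becomes
$$0.150\,\lambda D^2+2.14\,D^3\approx1.04\,\tau^2 .$$
BP therefore moves by about $0.79\,\tau^{2/3}$. Halving this displacement requires $\lambda\approx39\,\tau^{2/3}$. These numbers evaluate the limit formula and are not simulation results.

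## VI. Conclusion

In high dimension, the jump of the $\ell_1$ solution under matrix uncertainty becomes a power law. The exponent is $2/3$ for random errors and $1/2$ for the worst errors. The mixed ball restores a linear response once its weight is large compared with $\tau^{2/3}$ or $\tau^{1/2}$, respectively.

The proofs assume Gaussian matrices, an isotropic quadratic term, positive additive noise and a proportional number of measurements. They do not cover error levels below the stated ranges, and they determine the worst displacement only up to constants.
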